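\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\RRA}{\mathrm{RRA}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\one}{\mathbf{1}}

\title{A Sharp Two-Sided Stochastic Maximum Principle for the Constrained Utility Maximization Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic maximum principle (SMP) of Wiedermann (2022) decides whether a convexly constrained portfolio in a Brownian market with random coefficients is optimal. We show that the same adjoint equation measures how far from optimal a portfolio is. Let $X$ be the terminal wealth of any admissible control for which $U(X)$ and $XU'(X)$ are integrable. We bound its optimality gap by explicit exponential moments of a penalized Hamiltonian residual: from above if the relative risk aversion is bounded away from zero, and from below if it is bounded above. The constraint set need only be closed, except that the upper bound requires convexity when the penalty parameter is at least one. No constant depends on the market, the constraints, the dimension or the horizon. For every power utility, each bound is attained in a suitable market. For convex constraints and concave $C^2$ utilities, we find all $U$ for which the law of the residual determines the normalized gap up to a constant factor. They form exactly two classes. The original SMP is recovered without its three alternative side conditions, and a variant of the bounds allows for an error in the terminal condition of the adjoint equation.
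\end{abstract}

\section{Introduction}

An investor who maximizes expected utility under trading constraints can rarely compute the optimal strategy, particularly if the market coefficients are path dependent. The stochastic maximum principle (SMP) is well suited to this situation, since it tests a given control by means of one linear backward equation. However, a control produced by a numerical method will hardly ever pass the test exactly. One would therefore like to know what the size of the violation says about the utility that is lost.

For convex constraints on the portfolio weights, a necessary and sufficient SMP was stated by Li and Zheng \cite{LZ}; see \cite{HHIRZ,ST} for related forward-backward systems. Wiedermann \cite{W} observed that their necessity proof does not cover power utilities. His Theorem 3.4 establishes the principle under moment assumptions on all admissible controls and one of three side conditions: $xU'(x)$ is nonincreasing, certain difference quotients are uniformly integrable, or these quotients have an integrable lower bound. That theorem underlies his deep primal SMP algorithm. Exact optimizers are also well understood through convex duality \cite{CK,KS,KK,LZi} and, for power utility and non-convex constraints, through quadratic backward equations \cite{HIM,Nutz}.

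Less is known about controls which are not optimal. Zhou's near-optimality theory \cite{Zhou} relates the loss to the Hamiltonian in both directions, but it needs Lipschitz data, involves fractional powers of the error, and has constants which depend on the problem. Gradient dominance inequalities \cite{ZL} and a posteriori estimates for deep solvers \cite{HNO} are available for regular Markovian problems. In portfolio choice, every dual feasible process bounds the loss from above \cite{HKW,GR}. Huh \cite{Huh} decomposes such a bound into a terminal defect and complementary slackness terms, for power utility and polyhedral constraints on a time grid. In Markovian factor models, \cite{JHKL} gives local estimates for controls recovered from adjoint processes, and \cite{HKJ} analyzes an adjoint-based policy iteration.

Our main result, Theorem \ref{thm:main}, is global and two-sided, and it has no unspecified constants. Let $J(\pi)$ be the expected utility of a control $\pi$, let $V$ be the value, and let $y=\E[X^\pi(T)U'(X^\pi(T))]$. Assume that $J(\pi)$ and $y$ are finite. We denote by $A_\kappa(T)$ the accumulated violation of the Hamiltonian condition, computed with a quadratic penalty of weight $\kappa$. If the constraint set is convex and the relative risk aversion lies in $[\gamma,\Gamma]$, then for all $0\le\kappa<\gamma$ and $\lambda>\Gamma$,
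\[
\ell_{1-\Gamma}\Big(\big\|e^{A_\lambda(T)}\big\|_{\frac{(1-\Gamma)(1-\lambda)}{\Gamma-\lambda}}\Big)
\;\le\;\frac{V-J(\pi)}{y}\;\le\;
\ell_{1-\gamma}\Big(\big\|e^{A_\kappa(T)}\big\|_{\frac{(1-\gamma)(1-\kappa)}{\gamma-\kappa}}\Big).
\]
Here $\ell_a(z)=(z^a-1)/a$, and the power means are taken under a measure defined by the adjoint process. The lower bound, and the upper bound with $\kappa<1$, hold for every closed constraint set. We know of no earlier two-sided estimate of this kind.

Section \ref{sec:setting} introduces the problem and the residual. In Section \ref{sec:smp} we prove the bounds and recover \cite[Theorem 3.4]{W} without its side conditions. We then show that the exponents are optimal for power utilities and that the assumptions on risk aversion are necessary among concave $C^2$ utilities. We also classify the concave $C^2$ utilities for which, under convex constraints, the gap is comparable to a single functional of the law of the residual. Section \ref{sec:inexact} treats adjoint processes which miss their terminal condition, and Section \ref{sec:conclusion} concludes.

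\section{The Utility Maximization Problem and Its Hamiltonian Residual}\label{sec:setting}

\subsection{The Market and the Admissible Controls}

Let $T>0$, and let $B$ be an $m$-dimensional Brownian motion on $(\Omega,\mathcal F,\PP)$ with augmented natural filtration $(\mathcal F_t)_{t\in[0,T]}$. The short rate $r$, the market price of risk $\theta$ and the invertible $m\times m$ volatility matrix $\sigma$ are progressively measurable and satisfy
\begin{equation}\label{eq:standing}
\int_0^T\big(|r(t)|+|\theta(t)|^2\big)\,dt+\sup_{t\le T}\big(|\sigma(t)|+|\sigma^{-1}(t)|\big)<\infty\quad\text{a.s.}
\end{equation}
This covers both the bounded and the continuous coefficients considered in \cite{W}.

Let $K\subseteq\R^m$ be nonempty and closed. The set $\A$ of admissible controls consists of all progressively measurable $K$-valued processes $\pi$ with $\E\int_0^T|\pi|^2dt<\infty$. All proofs below also work if one only requires $\int_0^T|\pi|^2dt<\infty$ a.s. The wealth process is the strictly positive solution of
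\[
dX^\pi=X^\pi\big[(r+\pi\tr\sigma\theta)\,dt+\pi\tr\sigma\,dB\big],\qquad X^\pi(0)=x_0>0.
\]
We write $\mathcal E$ for the stochastic exponential.

\subsection{Utility Functions and Relative Risk Aversion}

\begin{definition}
A \emph{utility function} is a function $U\in C^1((0,\infty))$ with $U'>0$. We set $J(\pi):=\E[U(X^\pi(T))]$, with $J(\pi):=-\infty$ if the negative part is not integrable, and $V:=\sup_{\pi\in\A}J(\pi)$. A control $\pi\in\A$ is \emph{optimal} if $J(\pi)=V$. It is \emph{regular} if $U(X^\pi(T))$ and $X^\pi(T)U'(X^\pi(T))$ belong to $L^1$.
\end{definition}

For $\gamma,\Gamma\in[0,\infty)$ we write $\RRA\ge\gamma$ if $x^\gamma U'(x)$ is nonincreasing, and $\RRA\le\Gamma$ if $x^\Gamma U'(x)$ is nondecreasing. For $U\in C^2$ these are bounds on the relative risk aversion $\RRA(x)=-xU''(x)/U'(x)$. Concavity means $\RRA\ge0$. For $x,z>0$ put
\[
u_x(z):=\frac{U(xz)-U(x)}{xU'(x)},\qquad \ell_a(z):=\frac{z^a-1}{a}\quad(a\ne0),\qquad \ell_0:=\log .
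\]
At $z=0$ and $z=\infty$, the function $\ell_a$ is defined by its limits. Note that
\begin{equation}\label{eq:scaling}
\ell_a(cz)=c^a\ell_a(z)+\ell_a(c),\qquad c,z\in(0,\infty).
\end{equation}

\begin{lemma}\label{lem:rra}
If $\RRA\ge\gamma$, then $u_x\le\ell_{1-\gamma}$ for all $x$. If $\RRA\le\Gamma$, then $u_x\ge\ell_{1-\Gamma}$ for all $x$.
\end{lemma}
\begin{proof}
We have $u_x(z)=\int_1^zU'(xt)/U'(x)\,dt$. If $\RRA\ge\gamma$, the integrand is at most $t^{-\gamma}$ for $t\ge1$ and at least $t^{-\gamma}$ for $t\le1$. The second claim is symmetric.
\end{proof}

\begin{remark}
If $U$ is concave and $\RRA\le\Gamma$, every control with finite $J(\pi)$ is regular. Indeed, $xU'(x)\le2(U(x)-U(1))$ for $x\ge2$, and $xU'(x)\,\ell_{1-\Gamma}(2)\le U(4)-U(x)$ for $x\le2$.
\end{remark}

\subsection{The Adjoint Equation Leading to the Residual}

We use the sign convention of \cite{LZ,W}. The Hamiltonian is $\mathcal H(t,x,k,p,q)=x(r+k\tr\sigma\theta)p+xk\tr\sigma q$, and the adjoint equation of $\pi\in\A$ is
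\begin{equation}\label{eq:adjoint}
dp=-\big[(r+\pi\tr\sigma\theta)\,p+\pi\tr\sigma q\big]\,dt+q\tr dB .
\end{equation}

\begin{definition}
An \emph{adjoint pair} for $\pi$ is a solution $(p,q)$ of \eqref{eq:adjoint} such that $pX^\pi$ is a strictly negative martingale. It is \emph{exact} if $p(T)=-U'(X^\pi(T))$.
\end{definition}

By It\^o's formula, the strictly negative solutions of \eqref{eq:adjoint} are precisely
\begin{equation}\label{eq:param}
p=-y\,\mathcal E\Big(\int\eta\tr dB\Big)\Big/X^\pi,\qquad q=p\,(\eta-\sigma\tr\pi),
\end{equation}
where $y=-x_0p(0)>0$ and $\eta$ is progressively measurable and pathwise square-integrable. Applying the martingale representation theorem to $\E[X^\pi(T)U'(X^\pi(T))\,|\,\mathcal F_t]$, as in \cite[Lemma 3.2]{W}, we see that a regular control has a unique exact adjoint pair. For this pair, $y=\E[X^\pi(T)U'(X^\pi(T))]$.

Every adjoint pair defines a probability measure $\Q\sim\PP$, a $\Q$-Brownian motion $B^\Q$ and a pathwise square-integrable process $g$ by
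\[
\frac{d\Q}{d\PP}:=-\frac{p(T)X^\pi(T)}{y},\qquad B^\Q:=B-\int_0^\cdot\eta\,dt,\qquad g:=\theta+\frac qp .
\]
For a random variable $Z$ with values in $[1,\infty]$, let $\|Z\|_s:=\EQ[Z^s]^{1/s}$ for $s\ne0$ and $\|Z\|_0:=\exp\EQ[\log Z]$. This quantity is nondecreasing in $s\in\R$. If $c=\|Z\|_s$ is finite, then $\ell_s(Z/c)$ is $\Q$-integrable with mean zero.

\begin{definition}
Let $\mathcal C(t):=\sigma\tr(t)(K-\pi(t))$. The \emph{Hamiltonian residual} with penalty $\kappa\ge0$ is
\[
\rho_\kappa(t):=\sup_{h\in\mathcal C(t)}\Big\{h\tr g(t)-\frac\kappa2|h|^2\Big\},\qquad A_\kappa(t):=\int_0^t\rho_\kappa(v)\,dv .
\]
\end{definition}

The supremum may be taken over a countable dense subset of $K$, so $\rho_\kappa$ is progressively measurable. It is nonnegative because $0\in\mathcal C(t)$. For $\kappa>0$ we have $\rho_\kappa\le|g|^2/(2\kappa)$, so $A_\kappa(T)<\infty$, and computing $\rho_\kappa$ amounts to projecting $g/\kappa$ onto $\mathcal C$. This is the regularized gap function of Fukushima \cite{Fuk}, applied to the Hamiltonian.

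For $h=\sigma\tr(k-\pi)$ one has $\mathcal H(t,X^\pi,k,p,q)-\mathcal H(t,X^\pi,\pi,p,q)=pX^\pi\,h\tr g$. Hence $\rho_0=0$ is exactly the maximization condition of \cite[Theorem 3.4]{W}:
\begin{equation}\label{eq:maxcond}
\pi\tr\big[-\sigma(p\theta+q)\big]=\sup_{k\in K}k\tr\big[-\sigma(p\theta+q)\big]\qquad\PP\otimes dt\text{-a.e.}
\end{equation}
If $K$ is convex, then $\varepsilon\mathcal C\subseteq\mathcal C$ for $\varepsilon\in[0,1]$. Taking $\varepsilon=\kappa/\lambda$, and letting $\varepsilon\searrow0$, respectively, gives
\begin{equation}\label{eq:compare}
\rho_\lambda\le\rho_\kappa\le\frac\lambda\kappa\,\rho_\lambda\qquad\text{and}\qquad\rho_\kappa=0\iff\rho_0=0,\qquad 0<\kappa\le\lambda .
\end{equation}

\section{A Two-Sided Stochastic Maximum Principle for the Non-Markovian Setting}\label{sec:smp}

In this section, a regular control $\pi$ is always equipped with its exact adjoint pair. Its \emph{normalized optimality gap} is
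\[
G:=\frac{V-J(\pi)}{y}\in[0,\infty].
\]
It is invariant under increasing affine transformations of $U$.

\subsection{Upper and Lower Bounds for the Optimality Gap}

We need two lemmas. The first is Young's inequality, written so that it holds for exponents of either sign.

\begin{lemma}\label{lem:young}
Let $a\ne b$ be real numbers, $s:=ab/(b-a)$ and $f,z\in(0,\infty)$. Then
\[
\ell_a(fz)\le\ell_b(f)+\ell_s(z)\quad\text{if }a<b,\qquad\qquad\ell_a(fz)\ge\ell_b(f)+\ell_s(z)\quad\text{if }a>b .
\]
\end{lemma}
\begin{proof}
The derivative of $\ell_b(f)-\ell_a(fz)$ with respect to $\log f$ is $f^a(f^{b-a}-z^a)$. Thus $f=z^{a/(b-a)}$ is a global minimizer if $a<b$ and a global maximizer if $a>b$. At this point $f^b=(fz)^a=z^s$. For $ab\neq0$ the extremal value is therefore $(z^s-1)(1/b-1/a)=-\ell_s(z)$. For $a=0$ the point is $f=1$, for $b=0$ it is $f=1/z$, and in both cases the value is $-\log z$.
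\end{proof}

The second lemma compares $\pi$ with other controls. We use $X^\pi$ as num\'eraire under $\Q$, as Kramkov and S\^irbu \cite{KSi} do at the optimum. Discounting by the maximal local growth rate of a power utility is familiar from minimal Hellinger densities and forward performance processes \cite{CSL,MZ}.

\begin{lemma}\label{lem:stoch}
Let $(p,q)$ be any adjoint pair for $\pi\in\A$, let $\kappa\ge0$, and put $b:=1-\kappa$.
\begin{enumerate}[(i)]
\item Suppose that $\kappa<1$, or that $\kappa\ge1$, $K$ is convex and $\|e^{A_\kappa(T)}\|_{\kappa-1}<\infty$. Let $\pi'\in\A$ and
\[
F:=e^{-A_\kappa(T)}X^{\pi'}(T)/X^\pi(T).
\]
Then $\ell_b(F)$ is bounded above by a $\Q$-integrable random variable with nonpositive mean.
\item Suppose that $\kappa>0$. There are controls $\pi_n\in\A$ and increasing stopping times $\tau_n$, almost surely equal to $T$ for large $n$, with the following property. If
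\[
F_n:=e^{-A_\kappa(\tau_n)}X^{\pi_n}(T)/X^\pi(T),
\]
then $A_\kappa(\tau_n)$ and $\log F_n$ are bounded for each $n$, and $\EQ[\ell_b(F_n)]=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\pi'\in\A$, the process $h:=\sigma\tr(\pi'-\pi)$ takes values in $\mathcal C$. The explicit form of the wealth processes and the identity $g=\theta-\sigma\tr\pi+\eta$ give
\begin{equation}\label{eq:ratio}
\log\frac{X^{\pi'}(T)}{X^\pi(T)}=\int_0^Th\tr dB^\Q+\int_0^T\Big(h\tr g-\frac12|h|^2\Big)dt .
\end{equation}
For $\kappa>0$, the supremum defining $\rho_\kappa$ is attained by coercivity. By measurable selection of maximizers \cite[Theorem 14.37]{RW}, it is attained at $\hat h=\sigma\tr(\hat\pi-\pi)$ for a progressively measurable $K$-valued process $\hat\pi$. Since $\rho_\kappa\ge0$, we have $|\hat h|\le2|g|/\kappa$. By \eqref{eq:standing}, both $\hat h$ and $\hat\pi-\pi$ are pathwise square-integrable.

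We begin with (ii). Define
\[
\tau_n:=T\wedge\inf\Big\{t:\Big|\int_0^t\hat h\tr dB^\Q\Big|+\int_0^t\big(|\hat h|^2+|\hat\pi-\pi|^2+\rho_\kappa\big)dv\ge n\Big\}
\]
and $\pi_n:=\pi+(\hat\pi-\pi)\one_{[0,\tau_n]}\in\A$. By \eqref{eq:ratio},
\[
\log F_n=\int_0^{\tau_n}\hat h\tr dB^\Q-\frac b2\int_0^{\tau_n}|\hat h|^2dt .
\]
For $b\neq0$, $F_n^b$ is thus the terminal value of a bounded exponential martingale. For $b=0$, $\log F_n$ is the terminal value of a bounded martingale starting at zero. This proves (ii).

For (i), let first $\kappa<1$, so that $b>0$. From \eqref{eq:ratio} and $h\tr g\le\rho_\kappa+\frac\kappa2|h|^2$ we get
\[
F^b\le\mathcal E\Big(b\int h\tr dB^\Q\Big)(T).
\]
This also holds on $\{A_\kappa(T)=\infty\}$, where $F=0$. The right-hand side has $\Q$-mean at most one, which proves the claim.

Now let $K$ be convex and, for the moment, let $\kappa>0$ be arbitrary. The maximizer satisfies
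\begin{equation}\label{eq:vi}
(h-\hat h)\tr(g-\kappa\hat h)\le0\qquad\text{for all }h\in\mathcal C .
\end{equation}
Put $\hat F:=\exp\big(\int_0^T\hat h\tr dB^\Q-\frac b2\int_0^T|\hat h|^2dt\big)$. Inserting $\rho_\kappa=\hat h\tr g-\frac\kappa2|\hat h|^2$ and \eqref{eq:ratio} yields
\[
\log\big(F\hat F^{-\kappa}\big)=\int_0^T(h-\kappa\hat h)\tr dB^\Q-\frac12\int_0^T|h-\kappa\hat h|^2dt+\int_0^T(h-\hat h)\tr(g-\kappa\hat h)\,dt .
\]
Consequently,
\begin{equation}\label{eq:deflator}
\EQ\big[F\hat F^{-\kappa}\big]\le1 .
\end{equation}
Taking $h=0$ in \eqref{eq:vi} shows that $\frac12|\hat h|^2\le\rho_\kappa/\kappa$. Assume now that $\kappa\ge1$ and $\|e^{A_\kappa(T)}\|_{\kappa-1}<\infty$. If $\kappa=1$, then $\EQ\int_0^T|\hat h|^2dt<\infty$. If $\kappa>1$, then $\frac12b^2\int_0^T|\hat h|^2dt\le(\kappa-1)A_\kappa(T)$, so Novikov's criterion applies to $\hat F^b$. In both cases $\EQ[\hat F^b]=1$ and $\EQ[\ell_b(\hat F)]=0$. Concavity of $\ell_b$ gives
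\[
\ell_b(F)\le\ell_b(\hat F)+F\hat F^{-\kappa}-\hat F^b,
\]
and by \eqref{eq:deflator} the right-hand side is integrable with nonpositive mean.
\end{proof}

We can now state the main result. For $\gamma\ne\kappa$, set
\[
s(\gamma,\kappa):=\frac{(1-\gamma)(1-\kappa)}{\gamma-\kappa}.
\]

\begin{theorem}\label{thm:main}
Let $K$ be nonempty and closed, let $U$ be a utility function, and let $\pi\in\A$ be regular.
\begin{enumerate}[(i)]
\item Suppose that $\RRA\ge\gamma$ and $0\le\kappa<\gamma$. If $\kappa\ge1$, suppose also that $K$ is convex. Then
\begin{equation}\label{eq:upper}
V-J(\pi)\le y\,\ell_{1-\gamma}\Big(\big\|e^{A_\kappa(T)}\big\|_{s(\gamma,\kappa)}\Big).
\end{equation}
\item Suppose that $\RRA\le\Gamma$ and $\kappa>\Gamma$. Then
\begin{equation}\label{eq:lower}
V-J(\pi)\ge y\,\ell_{1-\Gamma}\Big(\big\|e^{A_\kappa(T)}\big\|_{s(\Gamma,\kappa)}\Big).
\end{equation}
\item Suppose that $U$ is concave and $K$ is convex. Then \eqref{eq:maxcond} implies that $\pi$ is optimal. The converse holds under any one of the following assumptions: \textup{(a)} $J>-\infty$ on $\A$; \textup{(b)} $0\in K$ and $r$ is uniformly bounded from below; \textup{(c)} $\RRA\le\Gamma$ for some $\Gamma$.
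\end{enumerate}
\end{theorem}

\begin{proof}
We write $X:=X^\pi(T)$ and proceed in four steps.

\medskip\noindent\textit{Step 1. The upper bound.}
Put $a:=1-\gamma<b:=1-\kappa$, $s:=s(\gamma,\kappa)=ab/(b-a)$ and $c:=\|e^{A_\kappa(T)}\|_s$. Fix $\pi'\in\A$ and let $R:=X^{\pi'}(T)/X$. By Lemma \ref{lem:rra},
\begin{equation}\label{eq:step1}
U(X^{\pi'}(T))\le U(X)+y\,\frac{d\Q}{d\PP}\,\ell_a(R).
\end{equation}
If $c=\infty$, the claim follows from $\ell_a(R)\le\ell_a(\infty)$. Let $c<\infty$. With $F$ as in Lemma \ref{lem:stoch}, Lemma \ref{lem:young} gives
\begin{equation}\label{eq:step1b}
\ell_a(R/c)\le\ell_b(F)+\ell_s\big(e^{A_\kappa(T)}/c\big)
\end{equation}
on $\{A_\kappa(T)<\infty\}$. The complement can have positive probability only if $\kappa=0$ and $s<0$, in which case $a<0$. There the right-hand side equals $-1/b-1/s=-1/a=\ell_a(\infty)$, so \eqref{eq:step1b} remains true.

If $\kappa\ge1$, then $s=(\kappa-1)\frac{\gamma-1}{\gamma-\kappa}\ge\kappa-1$, and hence $\|e^{A_\kappa(T)}\|_{\kappa-1}\le c<\infty$. Thus Lemma \ref{lem:stoch}(i) applies in every case. The last term of \eqref{eq:step1b} has mean zero, so $\EQ[\ell_a(R/c)]\le0$. By \eqref{eq:scaling} this means $\EQ[\ell_a(R)]\le\ell_a(c)$. Taking expectations in \eqref{eq:step1} and then the supremum over $\pi'$ proves \eqref{eq:upper}.

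\medskip\noindent\textit{Step 2. The lower bound.}
Now put $a:=1-\Gamma>b:=1-\kappa$ and $s:=s(\Gamma,\kappa)$. Take $\pi_n,\tau_n,F_n$ from Lemma \ref{lem:stoch}(ii), and let $R_n:=X^{\pi_n}(T)/X$ and $c_n:=\|e^{A_\kappa(\tau_n)}\|_s$. Lemma \ref{lem:young} gives
\[
\ell_a(R_n/c_n)\ge\ell_b(F_n)+\ell_s\big(e^{A_\kappa(\tau_n)}/c_n\big).
\]
All three terms are bounded, and those on the right have $\Q$-mean zero. By Lemma \ref{lem:rra} and \eqref{eq:scaling},
\[
V-J(\pi)\ge J(\pi_n)-J(\pi)\ge y\,\EQ[\ell_a(R_n)]\ge y\,\ell_a(c_n).
\]
Finally, $c_n\nearrow\|e^{A_\kappa(T)}\|_s$, by monotone convergence if $s\ge0$ and by bounded convergence if $s<0$.

\medskip\noindent\textit{Step 3. Sufficiency of \eqref{eq:maxcond}, and necessity under (c).}
If \eqref{eq:maxcond} holds, then $A_0(T)=0$. Lemma \ref{lem:stoch}(i) with $\kappa=0$ gives $\EQ[R-1]\le0$ for every $\pi'\in\A$, and \eqref{eq:step1} with $a=1$ shows that $\pi$ is optimal. Conversely, let $\pi$ be optimal and assume (c). Then \eqref{eq:lower} forces $A_\kappa(T)=0$ for $\kappa>\Gamma$, and \eqref{eq:compare} yields \eqref{eq:maxcond}.

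\medskip\noindent\textit{Step 4. Necessity under (a) or (b).}
A convex combination $(1-\varepsilon)X^{\pi^1}+\varepsilon X^{\pi^2}$ is the wealth process of the control
\[
\frac{(1-\varepsilon)X^{\pi^1}\pi^1+\varepsilon X^{\pi^2}\pi^2}{(1-\varepsilon)X^{\pi^1}+\varepsilon X^{\pi^2}},
\]
which is admissible if $\pi^1$ and $\pi^2$ are. Let $\pi$ be optimal, take $\pi_n$ from Lemma \ref{lem:stoch}(ii) with $\kappa=1$, and let again $R_n:=X^{\pi_n}(T)/X$. Put $\pi^0:=\pi$ under (a) and $\pi^0:=0$ under (b). For $\delta\in(0,1)$, the attainable terminal wealth $X':=(1-\delta)X^{\pi_n}(T)+\delta X^{\pi^0}(T)$ satisfies $U(X')^-\in L^1$ in both cases.

The quotients $\big(U(X+\varepsilon(X'-X))-U(X)\big)/\varepsilon$, $\varepsilon\in(0,1]$, are at least $U(X')-U(X)$ and have nonpositive mean. They increase to $U'(X)(X'-X)$ as $\varepsilon\searrow0$. Monotone convergence gives $\E[U'(X)X']\le y$, whence $(1-\delta)\EQ[R_n]\le1$. Letting $\delta\searrow0$ and using $\EQ[\log F_n]=0$, we obtain
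\[
\EQ[A_1(\tau_n)]=\EQ[\log R_n]\le\log\EQ[R_n]\le0 .
\]
Thus $A_1(T)=0$, and \eqref{eq:compare} yields \eqref{eq:maxcond}.
\end{proof}

\begin{remark}
Assumption 3.1 of \cite{W} requires $U(X^{\pi'}(T))\in L^1$ and $X^{\pi'}(T)U'(X^{\pi'}(T))\in L^2$ for all $\pi'\in\A$. It implies (a) and the regularity of every control. Hence part (iii) contains \cite[Theorem 3.4]{W}, with the three side conditions of that theorem deleted. Step 4 is the usual first-order argument of duality theory, in which wealth processes rather than controls are mixed (cf.\ \cite{KS,KK}), and we claim no novelty for it. The new content of the theorem lies in (i) and (ii).
\end{remark}

\begin{remark}
For non-convex $K$, letting $\kappa\searrow\Gamma$ in (ii) shows that $\rho_\Gamma=0$ is necessary for optimality when $\RRA\le\Gamma$. Lemmas \ref{lem:rra} and \ref{lem:stoch}(i) show that $\rho_\gamma=0$ is sufficient when $\RRA\ge\gamma$ and $\gamma<1$. The penalty thus replaces the second-order adjoint term in Peng's principle \cite{Peng}. For $U(x)=x^\alpha/\alpha$ with $\alpha\in(0,1)$ the two conditions coincide; compare \cite{HIM,Nutz}.
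\end{remark}

\begin{example}
The experiments in \cite{W} use $U(x)=2\sqrt x$ and $U=\log$. In the first case $J(\pi)=2y$, and for every closed $K$ and every regular $\pi$ the theorem gives
\[
\exp\EQ[A_1(T)]\;\le\;\Big(\frac V{J(\pi)}\Big)^2\;\le\;\min\Big\{\EQ\big[e^{A_0(T)}\big],\ \EQ\big[e^{\frac32A_{1/4}(T)}\big]^{2/3}\Big\}.
\]
In the second case $y=1$ and $\Q=\PP$. For convex $K$, letting $\kappa\to1$ from both sides and using \eqref{eq:compare} recovers the classical identity $V-J(\pi)=\E[A_1(T)]$.
\end{example}

\subsection{Sharpness of the Bounds and Necessity of Their Assumptions}

All examples below have $r=0$ and $\pi=0$. Then $p\equiv-U'(x_0)$, $q=0$, $\Q=\PP$ and $g=\theta$.

We start with the Black--Scholes market with $m=1$, $\sigma=1$, constant $\theta>0$, $K=[0,1]$ and $x_0=x$. Let $G(x,\theta,T)$ denote the normalized gap of $\pi=0$. Its residual is deterministic:
\[
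A_\kappa(T)=T\bar\rho(\kappa,\theta),\qquad\text{where}\quad\bar\rho(c,\theta):=\max_{k\in[0,1]}\Big\{k\theta-\frac c2k^2\Big\},\quad c\in\R .
\]
The function $\bar\rho(\cdot,\theta)$ is continuous and strictly decreasing.

\begin{lemma}\label{lem:bs}
Let $U\in C^2$ be a concave utility function and let $x,v>0$. Then
\begin{enumerate}[(i)]
\item $G(x,\theta,T)/T\to\bar\rho(\RRA(x),\theta)$ as $T\to0$ with $\theta$ fixed;
\item $G(x,\theta,T)\to u_x(e^v)$ as $\theta\to\infty$ and $\theta T\to v$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $G=\sup\E[u_x(R(T))]$, where $dR=kR(\theta\,dt+dB)$, $R(0)=1$, and $k$ ranges over the $[0,1]$-valued controls.

(i) Let $c:=\RRA(x)=-u_x''(1)$. Use a constant $k$ until $R$ leaves $(\frac12,2)$, and stop trading afterwards. It\^o's formula gives $\E[u_x(R(T))]/T\to k\theta-ck^2/2$, so $\liminf G/T\ge\bar\rho(c,\theta)$.

Conversely, let $\varepsilon>0$. By Taylor's theorem near $1$ and the bound $u_x(z)\le z-1$ elsewhere, there is a constant $C$ such that
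\[
u_x(z)\le P(z):=(z-1)-\frac{c-\varepsilon}2(z-1)^2+C(z-1)^4,\qquad z>0.
\]
The drift of $P(R)$ is at most $\bar\rho(c-\varepsilon,\theta)+C'(|R-1|+|R-1|^4)$. Since the controls are bounded, the local martingale part is a martingale, and $\E|R(t)-1|^4=O(t^2)$ uniformly in the control. Hence $\limsup G/T\le\bar\rho(c-\varepsilon,\theta)$.

(ii) Jensen's inequality gives $G\le u_x(e^{\theta T})$. For the converse, use $k=1$ until $R$ reaches $\frac12$, and stop trading afterwards. As $T\to0$, this level is eventually not reached, because $e^{B(t)+(\theta-1/2)t}\ge e^{B(t)}$ for $\theta\ge\frac12$. So $R(T)\to e^v$ a.s., and Fatou's lemma applies since $R\ge\frac12$.
\end{proof}

The extremal markets in the next theorem are built from hitting times of straight lines, as in the classical examples for the sharpness of Novikov's criterion.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}[(i)]
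\item Let $U=\ell_{1-\gamma}$ with $\gamma>0$ and $\gamma\ne1$, and put $\Gamma:=\gamma$. Let $\kappa\ge0$ with $\kappa\ne\gamma$, and let $c>1$. There is a market satisfying \eqref{eq:standing}, with $m=1$ and $K=[0,1]$, in which $\pi=0$ has
\[
\big\|e^{A_\kappa(T)}\big\|_{s(\gamma,\kappa)}=c\qquad\text{and}\qquad G=\ell_{1-\gamma}(c).
\]
Thus equality holds in \eqref{eq:upper} if $\kappa<\gamma$ and in \eqref{eq:lower} if $\kappa>\gamma$. The exponent $s(\gamma,\kappa)$ cannot be decreased in \eqref{eq:upper} or increased in \eqref{eq:lower}, even among markets with uniformly bounded $r,\theta,\sigma,\sigma^{-1}$.
\item Let $U\in C^2$ be a concave utility function, $\gamma>0$ and $\Gamma\ge0$. If \eqref{eq:upper} holds for all $\kappa\in(0,\gamma)$ in all the Black--Scholes problems above, then $\RRA\ge\gamma$. If \eqref{eq:lower} holds there for all $\kappa>\Gamma$, then $\RRA\le\Gamma$.
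\item For every $\kappa\ge1$ there is a market satisfying \eqref{eq:standing}, with $K=\{0,1\}$, in which $\pi=0$ has $A_\kappa(T)=0$ and $G>0$ for every utility function. Hence convexity cannot be dropped from Theorem \ref{thm:main}(i) when $\kappa\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1. A family of markets.}
Let $\sigma_0(t):=(T-t)^{-1/2}$ and $\Lambda(t):=\int_0^t\sigma_0^2\,dv$. Then $\Lambda$ maps $[0,T)$ onto $[0,\infty)$, and $W(\Lambda(t)):=\int_0^t\sigma_0\,dB$ defines a Brownian motion $W$. Given $\lambda>0$ and a finite stopping time $\zeta$ of $W$, put $\tau:=\Lambda^{-1}(\zeta)<T$ and
\[
x_0:=1,\qquad\sigma(t):=\sigma_0(t\wedge\tau),\qquad\theta:=\lambda\sigma\one_{[0,\tau]}.
\]
Condition \eqref{eq:standing} holds. The control $\hat\pi:=\one_{[0,\tau]}$ has terminal wealth $\hat R(\zeta)$, where
\[
\hat R(v):=\exp\big(W(v)+(\lambda-\tfrac12)v\big).
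\]

\medskip\noindent\textit{Step 2. Equality in (i).}
Let $a:=1-\gamma$, $b:=1-\kappa$, $\nu:=a/(b-a)\ne0$ and $s:=s(\gamma,\kappa)=\nu b$. Choose $\lambda>\max\{\kappa,\gamma\}+|b/\nu|$. For $K=[0,1]$, the supremum in $\rho_\kappa$ is attained at $\hat h=\sigma\hat\pi$. In the notation of the proof of Lemma \ref{lem:stoch},
\[
A:=A_\kappa(T)=\Big(\lambda-\frac\kappa2\Big)\zeta,\qquad\hat F=e^{W(\zeta)-b\zeta/2},\qquad\hat R(\zeta)=\hat Fe^A .
\]
Let $\zeta$ be the first time at which
\[
Z(v):=\Big(\lambda-\frac\kappa2\Big)v-\frac1\nu\Big(W(v)-\frac b2v\Big)
\]
reaches $\log c$. The drift of $Z$ is $\lambda-\frac\kappa2+\frac b{2\nu}>0$. Hence $\zeta$ is integrable and not a.s.\ constant, and $\E[W(\zeta)]=0$. If $W$ is given the drift $b$, the drift of $Z$ becomes $\lambda-\frac\kappa2-\frac b{2\nu}>0$, so $\zeta$ is still finite a.s. By Girsanov's theorem, this means $\E[\hat F^b]=1$.

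The choice of $\zeta$ gives $\hat F=(e^A/c)^\nu$. Since $(1+\nu)a=s$, it follows that
\[
\big(\hat R(\zeta)/c\big)^a=(e^A/c)^s=\hat F^b .
\]
Therefore $J(\hat\pi)=\ell_a(c)$ and $\|e^A\|_s=c$; for $b=0$ the latter follows from $A-\log c=W(\zeta)/\nu$. For any $\pi'\in\A$, concavity of $\ell_a$ yields
\[
\ell_a\big(X^{\pi'}(T)\big)\le\ell_a(\hat R(\zeta))+\hat R(\zeta)^a\Big(\frac F{\hat F}-1\Big)=\ell_a(\hat R(\zeta))+c^a\big(F\hat F^{-\kappa}-\hat F^b\big).
\]
The last term has nonpositive mean, by \eqref{eq:deflator} if $\kappa>0$ and by Lemma \ref{lem:stoch}(i) if $\kappa=0$. Hence $V=\ell_a(c)$. As $J(0)=0$ and $y=1$, we get $G=\ell_a(c)$.

\medskip\noindent\textit{Step 3. Optimality of the exponent for bounded coefficients.}
Replace $\zeta$ by $\zeta\wedge n$. The coefficients are then uniformly bounded. Denote the gap by $G_n$ and the residual by $A^{(n)}$. After $\Lambda^{-1}(\zeta\wedge n)$ every wealth process is a martingale, so by Jensen's inequality it is best to stop trading at that time. Such stopped controls are available in the market of Step 2, so
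\[
\E\big[\ell_a(\hat R(\zeta\wedge n))\big]\le G_n\le\ell_a(c).
\]
The left-hand side tends to $\ell_a(c)$. For $a>0$ this follows from Fatou's lemma. For $a<0$, the process $\hat R^{2a}$ is a supermartingale because $\lambda>\gamma$, so the variables $\hat R(\zeta\wedge n)^a$ are bounded in $L^2$. Thus $G_n\to\ell_a(c)$.

Moreover, $\|e^{A^{(n)}}\|_{s'}\to\|e^A\|_{s'}$ for every $s'\in\R$. Since $A$ is not constant, this limit is less than $c$ for $s'<s$ and greater than $c$ for $s'>s$. The bound with the modified exponent therefore fails for large $n$.

\medskip\noindent\textit{Step 4. Proof of (ii) and (iii).}
Divide \eqref{eq:upper} by $yT$ and let $T\to0$. Lemma \ref{lem:bs}(i) gives $\bar\rho(\RRA(x),\theta)\le\bar\rho(\kappa,\theta)$, that is, $\RRA(x)\ge\kappa$. Now let $\kappa\nearrow\gamma$. The argument for \eqref{eq:lower} is symmetric.

For (iii), use Step 1 with $\lambda=\kappa/2$. For $K=\{0,1\}$ we have $\rho_\kappa=0$. Let $\zeta$ be the first time at which $W(v)+(\kappa-1)v/2$ reaches $1$, which is finite since $\kappa\ge1$. Then $\hat\pi$ has terminal wealth $e>1$, so $G>0$.
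\end{proof}

\subsection{Utility Functions for Which the Residual Determines the Gap}

The two bounds of Theorem \ref{thm:main} involve different moments. We now decide when a single functional can serve on both sides, up to a constant factor. By a \emph{convex instance} we mean a choice of $m$, $T$, a market satisfying \eqref{eq:standing}, a nonempty closed convex set $K$, an initial wealth and a regular control.

\begin{theorem}\label{thm:class}
Let $U\in C^2$ be a concave utility function and let $\kappa>0$. The following are equivalent.
\begin{enumerate}[(a)]
\item There is a constant $C$ such that $G\le CG'$ for the normalized gaps $G,G'$ of any two convex instances in which $A_\kappa(T)$ has the same law under the respective measure $\Q$.
\item We have $0<\inf\RRA\le\sup\RRA<\infty$, and one of the following conditions holds:
\[
\textup{(I)}\quad\sup_{x>0}\frac{U(\infty)-U(x)}{xU'(x)}<\infty,\qquad\qquad\textup{(II)}\quad0<\inf_{x>0}xU'(x)\le\sup_{x>0}xU'(x)<\infty .
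\]
\end{enumerate}
If (b) holds, put $\chi(v):=1\wedge v$ in case \textup{(I)} and $\chi(v):=v$ in case \textup{(II)}. Then there is a constant $C$, depending only on $U$ and $\kappa$, such that every convex instance satisfies
\begin{equation}\label{eq:equiv}
C^{-1}\,\EQ\big[\chi(A_\kappa(T))\big]\le G\le C\,\EQ\big[\chi(A_\kappa(T))\big].
\end{equation}
\end{theorem}

\begin{proof}
\textit{Step 1. (b) implies \eqref{eq:equiv}, and hence (a).}
Choose $0<\gamma<1<\Gamma$ with $\gamma\le\RRA\le\Gamma$. Put $\kappa_1:=\gamma/2$, $\kappa_2:=2\Gamma$ and $b_i:=1-\kappa_i$, so that $b_2<0<b_1$. We claim that for some $C$ and all $x,f>0$ and $v\ge0$,
\begin{equation}\label{eq:pointwise}
\ell_{b_2}(f)+C^{-1}\chi(v)\le u_x(fe^v)\le\ell_{b_1}(f)+C\chi(v).
\end{equation}
Lemmas \ref{lem:rra} and \ref{lem:young} give
\[
\ell_{b_2}(f)+\ell_{s(\Gamma,\kappa_2)}(e^v)\le u_x(fe^v)\le\ell_{b_1}(f)+\ell_{s(\gamma,\kappa_1)}(e^v).
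\]
This proves \eqref{eq:pointwise} for $v$ in any bounded interval. It also proves the left inequality for all $v$ in case (I).

There is $M\ge1$, independent of $x$, such that $u_x\le M$ in case (I), and such that $t\mapsto u_x(e^t)$ has slope in $[1/M,M]$ in case (II). For $v\ge1$ we therefore have $u_x(fe^v)\le M\log^+f+M\chi(v)$ in both cases. Since $M\log^+f-\ell_{b_1}(f)$ is bounded above and $\chi(v)\ge1$, the right inequality follows. In case (II), the constant $M':=\sup_f\{\ell_{b_2}(f)+M\log^-f\}$ is finite, and for $v\ge2MM'$,
\[
u_x(fe^v)\ge\frac vM-M\log^-f\ge\ell_{b_2}(f)+\frac v{2M}.
\]
This proves \eqref{eq:pointwise}.

Now take $x=X^\pi(T)$. The right inequality with $(f,v)=(F,A_{\kappa_1}(T))$ and Lemma \ref{lem:stoch}(i) give $G\le C\,\EQ[\chi(A_{\kappa_1}(T))]$. The left inequality with $(f,v)=(F_n,A_{\kappa_2}(\tau_n))$, Lemma \ref{lem:stoch}(ii) and monotone convergence give $G\ge C^{-1}\EQ[\chi(A_{\kappa_2}(T))]$. By \eqref{eq:compare} and the concavity of $\chi$, both $\kappa_i$ may be replaced by $\kappa$ after enlarging $C$.

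\medskip\noindent\textit{Step 2. (a) bounds the relative risk aversion.}
Fix $x',v>0$. The Black--Scholes problem with initial wealth $x'$ and $T=v/\bar\rho(\kappa,\theta)$ has $A_\kappa(T)=v$, and $\theta T\to v$ as $\theta\to\infty$. By (a) and Lemma \ref{lem:bs}(ii), every convex instance with $A_\kappa(T)\equiv v$ satisfies
\begin{equation}\label{eq:det}
C^{-1}u_{x'}(e^v)\le G\le C\,u_{x'}(e^v).
\end{equation}
Apply this to $G(x,\theta,T)$ and let $T\to0$. Since $u_{x'}(e^v)/v\to1$ as $v\to0$, Lemma \ref{lem:bs}(i) shows that $\bar\rho(\RRA(x),\theta)/\bar\rho(\kappa,\theta)\in[1/C,C]$. As $\theta\to0$, this ratio tends to $\kappa/\RRA(x)\in(0,\infty]$. Hence $\kappa/C\le\RRA\le C\kappa$.

\medskip\noindent\textit{Step 3. Either (I) holds, or $xU'(x)$ is comparable to a power.}
Applying Lemma \ref{lem:bs}(ii) once more in \eqref{eq:det} gives
\begin{equation}\label{eq:selfsim}
u_x(e^v)\le C\,u_{x'}(e^v)\qquad\text{for all }x,x',v>0.
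\end{equation}
If $U(\infty)<\infty$, letting $v\to\infty$ yields (I). Suppose that $U(\infty)=\infty$, and put $\psi(t):=U(e^t)$. By \eqref{eq:selfsim}, for all real $t,t'$,
\[
\frac{\psi'(t)}{\psi'(t+t')}\cdot\frac{\psi(t+t'+v)-\psi(t+t')}{\psi(t+v)-\psi(t)}\in[1/C,C].
\]
The upper limit of the second factor as $v\to\infty$ equals $\limsup_{v\to\infty}\psi(t'+v)/\psi(v)$, which does not depend on $t$. Comparing with $t=0$, we find that $\phi:=\log(\psi'/\psi'(0))$ satisfies
\[
|\phi(t+t')-\phi(t)-\phi(t')|\le2\log C .
\]
By Hyers' theorem \cite{Hyers}, a function with this property lies within $2\log C$ of an additive function. That additive function is locally bounded and therefore linear. Hence $xU'(x)/x^\alpha$ is bounded above and away from zero for some $\alpha\in\R$. We have $\alpha\ge0$ because $U(\infty)=\infty$, and $\alpha<1$ because $\inf\RRA>0$. The case $\alpha=0$ is (II).

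\medskip\noindent\textit{Step 4. The case $\alpha\in(0,1)$ contradicts (a).}
After adding a constant to $U$, the ratio $U(x)/x^\alpha$ is bounded above and away from zero. Let $m=2$, $r=0$, $K=\R\times\{0\}$, $x_0=1$ and $T>1$, and let $\sigma$ be the identity matrix. Fix $L>0$. For $i\in\{1,2\}$, define a market by
\[
\tau^{(i)}:=1+(T-1)\one_{\{B^i(1)>L\}},\qquad\theta^{(i)}:=\big(\one_{[0,\tau^{(i)}]},0\big)\tr .
\]
For $\pi=0$ we have $A_\kappa(T)=\tau^{(i)}/(2\kappa)$, whose law does not depend on $i$. Let $\beta:=\alpha/(1-\alpha)$. In market $i$, the terminal wealth $X$ of a control $(k,0)\tr$ satisfies
\[
X^\alpha\le\mathcal E\Big(\alpha\int k\,dB^1\Big)(T)\;e^{\beta\tau^{(i)}/2},
\]
with equality for $k=\one_{[0,\tau^{(i)}]}/(1-\alpha)$. Let $N$ be standard normal. For $i=1$, this control and Girsanov's theorem give
\[
\sup\E[X^\alpha]\ge e^{\beta T/2}\,\PP(N>L-\beta).
\]
For $i=2$, the product of $\mathcal E(\alpha\int k\,dB^1)$ and $\PP(B^2(1)>L\,|\,\mathcal F_t)$ is a nonnegative local martingale, because the factors are orthogonal. Hence
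\[
\sup\E[X^\alpha]\le e^{\beta/2}+e^{\beta T/2}\,\PP(N>L).
\]
Letting $T\to\infty$ in (a), we find that $\PP(N>L-\beta)/\PP(N>L)$ is bounded uniformly in $L$. This is false.
\end{proof}

\begin{remark}
By Lemma \ref{lem:rra}, condition (I) holds whenever $\inf\RRA>1$. Thus, if $1<\inf\RRA\le\sup\RRA<\infty$, then along any sequence of convex instances $G\to0$ if and only if $\Q(A_\kappa(T)>\varepsilon)\to0$ for every $\varepsilon>0$. Condition (II) describes utilities of logarithmic type. The power utilities $x^\alpha/\alpha$ with $\alpha\in(0,1)$ belong to neither class. For them, the use of two different functionals in Theorem \ref{thm:main} is unavoidable.
\end{remark}

\section{Error Bounds for an Inexact Adjoint Process}\label{sec:inexact}

The deep primal SMP algorithm of \cite{W} simulates \eqref{eq:adjoint} forward and meets the terminal condition only approximately. It reports estimates of $V_l=J(\pi)$ and $V_u=\E[\widetilde U(-p(T))]-x_0p(0)$, where $\widetilde U(z)=\sup_{x>0}\{U(x)-xz\}$. For concave $U$ we have $\widetilde U(U'(x))=U(x)-xU'(x)$. Consequently, $V_u=V_l$ for the exact adjoint pair of \emph{every} regular control, optimal or not. A small difference $V_u-V_l$ therefore does not by itself certify the control.

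The following bounds account for both the residual and the terminal error. For $\beta\in\R$ and $w>0$, put
\[
\varphi_\beta(w):=\int_1^w(w-t)\,t^{\beta-2}\,dt\ge0 .
\]
Note that $\varphi_\beta(w)\sim\frac12(w-1)^2$ as $w\to1$.

\begin{theorem}\label{thm:inexact}
Let $K$ be nonempty and closed, let $U$ be a utility function, and let $\pi\in\A$ satisfy $U(X^\pi(T))\in L^1$. Let $(p,q)$ be any adjoint pair for $\pi$, with associated $y$, $\Q$ and $A_\kappa$. Put $D:=-U'(X^\pi(T))/p(T)$ and, for $\gamma\neq\kappa$,
\[
\beta(\gamma,\kappa):=\frac{1-\kappa}{\gamma-\kappa},\qquad
\mathcal R(\gamma,\kappa):=y\,\EQ\bigg[D^{\beta(\gamma,\kappa)}\,\ell_{s(\gamma,\kappa)}\big(e^{A_\kappa(T)}\big)+\frac{\varphi_{\beta(\gamma,\kappa)}(D)}{\gamma-\kappa}\bigg].
\]
\begin{enumerate}[(i)]
\item If $\RRA\ge\gamma$ and $0<\kappa<\min\{\gamma,1\}$, then $V-J(\pi)\le\mathcal R(\gamma,\kappa)$.
\item If $\RRA\le\Gamma$, $\kappa>\Gamma$ and $\EQ[\varphi_{\beta(\Gamma,\kappa)}(D)]<\infty$, then $V-J(\pi)\ge\mathcal R(\Gamma,\kappa)$.
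\end{enumerate}
\end{theorem}

\begin{proof}
Let $a\ne b$, $\beta:=b/(b-a)$ and $s:=a\beta$. We claim that for all $w,f,z>0$,
\begin{equation}\label{eq:weighted}
w\,\ell_a(fz)\le\ell_b(f)+w^\beta\ell_s(z)+\frac{\varphi_\beta(w)}{b-a}\qquad\text{if }a<b,
\end{equation}
and that the reverse inequality holds if $a>b$. For $a\ne0$, apply Lemma \ref{lem:young} with $zw^{1/a}$ in place of $z$. By \eqref{eq:scaling},
\[
\ell_a(fzw^{1/a})=w\,\ell_a(fz)+\frac{w-1}a,\qquad\ell_s(zw^{1/a})=w^\beta\ell_s(z)+\frac{\ell_\beta(w)}a .
\]
Taylor's formula gives $\ell_\beta(w)-(w-1)=(\beta-1)\varphi_\beta(w)$, and $\beta-1=a/(b-a)$. This proves the claim for $a\ne0$. The case $a=0$ follows by continuity.

With $X:=X^\pi(T)$ we have $XU'(X)=yD\,d\Q/d\PP$. For (i), take $a=1-\gamma$ and $b=1-\kappa$. By Lemma \ref{lem:rra}, every $\pi'\in\A$ satisfies
\[
U(X^{\pi'}(T))-U(X)\le y\,\frac{d\Q}{d\PP}\,D\,\ell_a\big(Fe^{A_\kappa(T)}\big).
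\]
The assertion follows from \eqref{eq:weighted} and Lemma \ref{lem:stoch}(i).

For (ii), take $a=1-\Gamma$ and $b=1-\kappa$. Lemma \ref{lem:rra}, the reverse of \eqref{eq:weighted} and Lemma \ref{lem:stoch}(ii) give
\[
J(\pi_n)-J(\pi)\ge y\,\EQ\Big[D^\beta\ell_s\big(e^{A_\kappa(\tau_n)}\big)+\frac{\varphi_\beta(D)}{\Gamma-\kappa}\Big].
\]
The second term is integrable, while the first is nonnegative and increasing in $n$. Monotone convergence completes the proof.
\end{proof}

\begin{example}
For $U(x)=2\sqrt x$ and $\kappa=\frac14$, part (i) reads
\[
V-J(\pi)\le\frac{2y}3\,\EQ\Big[D^3\big(e^{\frac32A_{1/4}(T)}-1\big)+(D-1)^2(D+2)\Big].
\]
The right-hand side is an expectation along the forward paths of $(X^\pi,p,q)$ and involves no knowledge of the optimizer. The requirement that $(p,q)$ be an adjoint pair is met automatically if it is parameterized as in \eqref{eq:param} with a bounded process $\eta$.
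\end{example}

\section{Conclusion}\label{sec:conclusion}

For a regular control, the first-order adjoint equation contains quantitative information about the utility loss. Bounds on the relative risk aversion turn the Hamiltonian residual into explicit upper and lower bounds for this loss, and their exponents are optimal for power utilities. Under convex constraints, the two sides can be reduced to one functional of the law of the residual for exactly the two classes of concave $C^2$ utilities in Theorem \ref{thm:class}. Theorem \ref{thm:inexact} admits the terminal error which SMP-based solvers produce. All our results concern the continuous-time problem, so time discretization and sampling errors have to be estimated separately in an implementation.

\end{document}
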